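# An Entropic Homotopy for the Linear Complementarity Problem: Nearly Dimension-Free Step Bounds at Fixed Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson, Bixler, and Poore observed that the step counts of probability-one homotopies for the linear complementarity problem vary little with the dimension $n$. This paper proves a bound of that kind for an entropic homotopy map with a random starting point. The matrix need only be strictly semimonotone. Up to a given value $\lambda<1$ of the homotopy parameter, the zero curve is tracked in an expected $B^{O(B^2)}\ln n$ steps of exact real arithmetic. Here $B$ depends only on $\lambda$, the largest entries of the data, and a bound for the 1-norm along the curve. For uniformly strictly copositive problems with bounded entries, a fixed average residual is reached in an expected $O(\ln n)$ steps, and a fixed maximum residual in $n^{O(\ln n\ln\ln n)}$ steps. The second bound is polynomial if the symmetric part of the matrix has bounded rank, and it carries over to approximate equilibria of bimatrix games. Conversely, for large $B$ and $n\ge\exp B$ there are positive matrices whose zero curves, from nearly uniform starting points, have length $\exp(\Omega(B^2))$. The exponent is therefore sharp up to a factor $\ln B$.

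**Key words.** probability-one homotopy, linear complementarity problem, arc length, relative entropy, strictly copositive matrix, bimatrix game

**AMS subject classifications.** 65H20, 90C33, 65Y20, 91A05

## 1. Introduction

For a real $n\times n$ matrix $M$ and a real $n$-vector $q$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad w=Mz+q\ge 0,\qquad z^\top w=0 .$$

It includes the optimality conditions of quadratic programming and the equilibrium conditions of bimatrix games [8].

Pivoting methods for the LCP can take exponentially many steps [19], [23]. Interior methods have polynomial bounds for positive semidefinite matrices, and bounds in terms of a handicap parameter for sufficient matrices [10], [15], [17]. Probability-one homotopy methods [7], [26] converge for all strictly semimonotone matrices, a class containing every matrix with positive entries. Watson, Bixler, and Poore [27] compared several homotopies for the LCP. They found the step counts of the probability-one maps to be "relatively insensitive to $n$," and they expected that a more efficient globally convergent map could be found. Their theorems establish convergence only. We know of no later subexponential bound for a homotopy on this class, even at fixed accuracy.

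Complexity theory limits what such a bound can say. Solving a bimatrix game to inverse polynomial accuracy is PPAD-complete [6], and finding the exact endpoint of several standard homotopies is PSPACE-complete [13]. At fixed accuracy there are quasi-polynomial algorithms [16], [4], and faster ones for games of low rank [14], [2] or for relaxed equilibria [9]. These algorithms search through a finite net of candidates and give no information about zero curves. Mesh independence theorems such as [1] concern discretizations of one fixed regular problem.

The present paper studies the map

$$\Xi_a(\lambda,z)=\lambda(Mz+q)+(1-\lambda)(\ln z-\ln a)$$

with a random starting point $a>0$. The map is the LCP analogue of the logit homotopy for games [18], [25]; what is new is the bound on its zero curve. Let $M$ be strictly semimonotone, let $\|z\|_1\le R$ on the curve, and consider the part of the curve where $\lambda/(1-\lambda)\le T$. Put

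$$B_0=2+T\max_i|q_i|+TR\max_{i,j}|M_{ij}| .$$

For the starting point described in §3, with amplitude between $B_0^{-2}$ and 1, the following hold.

- The expected arc length, in logarithmic coordinates and the maximum norm, is $(B_0\ln\ln 8n)^{O(B_0^2)}$. A simple tracker reaches $\lambda/(1-\lambda)\ge T/2$ in an expected $B_0^{O(B_0^2)}\ln n$ steps (Theorem 7.2).
- At the price of a factor $n$ in the step count, the exponent depends only on how far $M$ is from being positive semidefinite, measured by rank and by entry size. The algorithm does not need to know this structure.
- For fixed $\epsilon$, the method finds an $\epsilon$-equilibrium of any $m\times m$ bimatrix game with payoffs in $[0,1]$ in an expected $m^{O(\ln m\ln\ln m)}$ steps (Corollary 8.2).
- For large $T$, $n\ge\exp T$, and amplitude at most $T^{-2}$, there are positive matrices with $R=3$ whose curves have length $\exp(\Omega(B_0^2))$ (Theorem 9.2).

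Section 2 collects standard facts, and §3 defines the homotopy. The arc length bound is proved in §§4–6 and turned into a step count in §7. Section 8 gives applications, §9 gives the lower bound, and §10 concludes.

## 2. Preliminaries

Let $E^n$ denote real $n$-space, with $n\ge2$ for the LCP, and let $e$ be the vector of ones. The functions $\exp$ and $\ln$ act componentwise, and $v_+$, $v_-$ are the positive and negative parts of $v$.

An unmarked norm $\|\cdot\|$ is the maximum norm or the operator norm it induces. For a matrix $A$, $|A|$ is the largest absolute value of an entry, so $\|Av\|\le|A|\,\|v\|_1$. The letter $C$ denotes an absolute constant that may change from line to line.

A matrix $P$, not necessarily symmetric, is *positive semidefinite* if $x^\top Px\ge0$ for all $x$. The matrix $M$ is *strictly semimonotone* if every nonzero $x\ge0$ has an index $i$ with $x_i(Mx)_i>0$. For $\mu>0$, call $M$ *$\mu$-copositive* if $x^\top Mx\ge\mu\|x\|_1^2$ for all $x\ge0$. Every strictly copositive matrix has this property for some $\mu$, and it implies strict semimonotonicity.

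Let $H:E^{n+1}\to E^n$ be $C^\infty$. By Sard's theorem almost every $b$ is a regular value of $H$. Each component of $H^{-1}(b)$ is then a loop or a curve that leaves every compact set in both directions. Arc length $ds$ on $H^{-1}(b)$ is measured in the maximum norm. The *condition number* of $H$ at $p$ is

$$\kappa(p)=\max\Big\{1,\ \max_{\|v\|\le1}\ \min\{\|u\| : DH(p)u=v\}\Big\},$$

with $\kappa(p)=\infty$ if $DH(p)$ has rank less than $n$.

For positive probability vectors $x,u$, let $\mathrm{KL}(x,u)=\sum_i x_i\ln(x_i/u_i)$. The following facts are standard; see [5].

**LEMMA 2.1.**

(a) (Pinsker) $\|x-u\|_1^2\le2\,\mathrm{KL}(x,u)$.

(b) (Gibbs) $u^\top f\le \mathrm{KL}(u,x)+\ln(x^\top\exp f)$ *for every vector $f$.*

(c) (Data processing) *If an event has probability at least $1/2$ under $x$, then it has probability at least $\frac14\exp(-2\,\mathrm{KL}(x,u))$ under $u$.*

(d) (Hoeffding) *If $X$ is a random variable with $|X|\le c$, then $\mathbf E\exp(X-\mathbf EX)\le\exp(c^2/2)$.*

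We also use the area and coarea formulas [11]. The latter states that for smooth $f:E^{r+1}\to E^r$ and measurable $\phi\ge0$,

$$\int_{E^r}\Big(\int_{f^{-1}(\theta)}\phi\,ds\Big)d\theta=\int_{E^{r+1}}\phi\;s_1\cdots s_r\,dx. \tag{2.1}$$

Here $s_1\ge\dots\ge s_r$ are the singular values of $Df$, and arc length on the level sets of $f$ is Euclidean.

## 3. The entropic homotopy

Fix $T>0$ and substitute $y=\ln z$, $b=\ln a$, and $tT=\lambda/(1-\lambda)$. For $0\le\lambda<1$, the equation $\Xi_a(\lambda,z)=0$ becomes

$$H(t,y)=b,\qquad\text{where}\quad H(t,y)=y+tT(M\exp y+q).$$

For a point $p=(t,y)$ we always write $z=\exp y$ and $w=Mz+q$.

**LEMMA 3.1.** *If $M$ is strictly semimonotone and $a$ ranges over a bounded set, then $\|z\|_1$ is bounded on the zeros of $\Xi_a$ with $0\le\lambda<1$. If $M$ is $\mu$-copositive, then $\|z\|_1\le\max\{\|a\|_1,\|q\|/\mu\}$ there.*

*Proof.* At a zero, $z_i>a_i$ implies $w_i<0$. Given an unbounded sequence of zeros, let $x$ be a limit point of $z/\|z\|_1$. Then $(Mx)_i\le0$ whenever $x_i>0$, which contradicts strict semimonotonicity.

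For the second statement, note that

$$\lambda z^\top w=(1-\lambda)\sum_i z_i\ln(a_i/z_i)\le(1-\lambda)(\|a\|_1-\|z\|_1).$$

If $\|z\|_1>\|a\|_1$, then $z^\top w<0$, and so $\mu\|z\|_1^2<\|q\|\,\|z\|_1$. □

Global convergence now follows by the argument used in [26], [27].

**THEOREM 3.2.** *Let $M$ be strictly semimonotone, and let $b$ be a regular value of $H$. Then a curve $\gamma\subset H^{-1}(b)$ emanates from $(0,b)$ into $t>0$, stays there, and has $t\to\infty$. Along $\gamma$ the vector $z$ is bounded, and each of its limit points solves $(q,M)$.*

*Proof.* The only solution with $t=0$ is $y=b$, and $D_yH(0,b)=I$. The component through $(0,b)$ therefore crosses $t=0$ transversally and exactly once, so it is not a loop. By Lemma 3.1 and the equation $y=b-tTw$, the solutions with $0\le t\le t_1$ form a compact set for each $t_1$. Hence $t\to\infty$. Finally, $w_i=\ln(a_i/z_i)/(tT)$ with $z$ bounded, so $\liminf w_i\ge0$ and $z_iw_i\to0$. □

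Points near the curve are approximate solutions in the following sense.

**LEMMA 3.3.** *Let $\alpha>0$ and $t>0$, and suppose that $\|H(t,y)-\ln(\alpha/n)\,e\|\le2$. Then*

$$\|w_-\|\le\frac{\ln(1+8n\|z\|_1/\alpha)}{tT},\qquad \frac{\|w_-\|_1}{n}\le\frac{\ln(1+8\|z\|_1/\alpha)}{tT},\qquad z^\top w_+\le\frac{3\alpha}{tT}.$$

*Proof.* With $a'=\exp H(t,y)$ we have $tTw_i=\ln(a_i'/z_i)$, so $tT(w_-)_i\le\ln(1+8nz_i/\alpha)$. This gives the first bound, and concavity of the logarithm gives the second. The third follows from $z_i\ln(a_i'/z_i)\le a'_i\exp(-1)\le3\alpha/n$. □

**The starting point.** Assume $M\ne0$. Choose a center $b^0\in E^n$ and an amplitude $0<\sigma\le1$, and define the $n\times2n$ matrix

$$S=\frac1\ell\Big(I,\ \frac{M}{|M|\sqrt n}\Big),\qquad \ell=2\sqrt{\ln 4n}.$$

The starting point is

$$b=b^0+\sigma Sg,\qquad g\in E^{2n}\ \text{standard Gaussian, conditioned on } \|Sg\|\le1. \tag{3.1}$$

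Before conditioning, each $(Sg)_i$ has variance at most $2/\ell^2$. The condition therefore holds with probability at least $1-2n\exp(-\ell^2/4)=1/2$. Because of the identity block, $b$ has a density and is almost surely a regular value. The second block supplies randomness in the few directions where the Jacobian matrix can be nearly singular.

**The parameters.** For $R>0$ and $1\le\omega\le n$, let

$$\Omega=\{(t,y): 0\le t\le1,\ \|z\|_1\le R,\ \|z\|\le\omega R/n\}.$$

A *splitting* of $M$ is a decomposition $M=P+L+N$ with $P$ positive semidefinite. Its parameters are

$$B=2+T\|q\|+TR(|M|+|L|),\qquad d=1+\operatorname{rank}L+(TR|N|)^2. \tag{3.2}$$

The *trivial splitting* $P=L=0$ is always available. It has $B=B_0$ and $d\le1+B_0^2$. Splittings are used only in the analysis.

At a real or complex point within distance 1 of $\Omega$ we have $|t|\le2$ and $\|z\|_1\le3R$. Since $DH=(Tw,\ I+tTM\operatorname{diag}z)$, at such a point

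$$\|\partial_tH\|\le3B_0,\qquad\|DH\|\le10B_0,\qquad\|D^2H\|\le12B_0 . \tag{3.3}$$

## 4. Covering the zero set

In this section, in §5, and in the proof of Theorem 6.1, the data are normalized as follows.

Replacing $(M,q,y,b)$ by $(TRM,\,Tq,\,y-(\ln R)e,\,b-(\ln R)e)$ only translates the zero set and leaves $S$ unchanged. So we take $T=R=1$. If $d>1+B^2$, we pass to the trivial splitting, which lowers $d$. Finally we increase $B$ to $\max\{100,\lceil B\rceil\}$, which is at most $B^7$. Thus $B\ge100$ is an integer, and with $k=\operatorname{rank}L$ and $\nu=|N|$,

$$|M|+|L|+\|q\|\le B,\qquad d=1+k+\nu^2\le1+B^2 .$$

The first lemma says that an entropic equation has few well separated solutions, whatever its dimension. We construct a single random process that comes close to each solution with fairly large probability. The process is a variant of stochastic fictitious play [12]. The analysis combines the sampling idea of [3], [16] with the use of sequential prediction to control packing numbers, familiar from statistics [28].

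**LEMMA 4.1.** *Let $P'$ and $N'$ be square matrices of any common order, with $P'$ positive semidefinite and $|N'|\le\nu'$. Let $c$ be a vector, let $\delta>0$, and let $K\ge8(1+\nu'^2)/\delta^2$ be an integer. Then a set of positive probability vectors $x$ that satisfy*

$$\|\ln x+(P'+N')x-c\|\le K^{-1/2} \tag{4.1}$$

*and are pairwise more than $\delta$ apart in the 1-norm has at most $30(21K)^{\nu'^2}$ elements.*

*Proof.* For each vector $v$, choose a positive probability vector $u=u(v)$ such that $\ln u+P'u+N'v-c$ is a multiple of $e$. One exists by Brouwer's theorem, applied to the map sending $u$ to $\exp(c-N'v-P'u)$ scaled to have sum 1.

For a sequence of indices $i_1,\dots,i_K$, let $v^{(j)}$ be the empirical distribution of its first $j$ terms, with $v^{(0)}=0$. Put $u^{(j)}=u(v^{(j)})$. Let $\mathcal Q$ be the law of the sequence when each $i_{j+1}$ is drawn from $u^{(j)}$.

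Now fix $x$ satisfying (4.1), and let $\rho=\ln x+(P'+N')x-c$. Let $\mathcal P_x$ be the law of $K$ independent draws from $x$. All expectations below are taken under $\mathcal P_x$.

Write $u=u^{(j)}$ and $f=\rho+N'(v^{(j)}-x)$. The vector $\ln x-\ln u+P'(x-u)-f$ is a multiple of $e$. Taking its inner product with $x-u$ gives

$$\mathrm{KL}(x,u)+\mathrm{KL}(u,x)\le(x-u)^\top f .$$

By Lemma 2.1(b) applied to $-f$,

$$\mathrm{KL}(x,u^{(j)})\le x^\top f+\ln\big(x^\top\exp(-f)\big). \tag{4.2}$$

For $j=0$ we have $\|f\|\le K^{-1/2}+\nu'$, so Lemma 2.1(d) bounds (4.2) by $1/K+\nu'^2$.

For $j\ge1$, each $(N'v^{(j)})_i$ is an average of $j$ independent variables bounded by $\nu'$, with mean $(N'x)_i$. Hence $\mathbf Ef=\rho$ and $\mathbf E\exp(-f_i)\le\exp(-\rho_i+\nu'^2/(2j))$. Jensen's inequality and Lemma 2.1(d) give

$$\mathbf E\,\mathrm{KL}(x,u^{(j)})\le\frac{\nu'^2}{2j}+x^\top\rho+\ln\big(x^\top\exp(-\rho)\big)\le\frac{\nu'^2}{2j}+\frac1{2K}. \tag{4.3}$$

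By the chain rule for relative entropy,

$$\mathrm{KL}(\mathcal P_x,\mathcal Q)=\sum_{j=0}^{K-1}\mathbf E\,\mathrm{KL}(x,u^{(j)})\le1+\frac{\nu'^2}{2}(3+\ln K).$$

By (4.3) and Lemma 2.1(a), $\mathbf E\|u^{(K)}-x\|_1^2\le(1+\nu'^2)/K\le\delta^2/8$. The event $\|u^{(K)}-x\|_1\le\delta/2$ thus has probability at least $1/2$ under $\mathcal P_x$. By Lemma 2.1(c), its probability under $\mathcal Q$ is at least $\frac1{30}(21K)^{-\nu'^2}$. The law $\mathcal Q$ does not depend on $x$, and the events belonging to different members of the set are disjoint. □

**PROPOSITION 4.2.** *For every $c\in E^n$, the set*

$$\mathcal Z_c=\{p\in\Omega:\|H(p)-c\|\le B^{-15}\}$$

*is covered by at most $B^{Cd}$ balls of radius $B^{-9}/2$ with centers in $\mathcal Z_c$.*

*Proof.* Associate with $p\in\mathcal Z_c$ the probability vector $x=(z/2,\ 1-\|z\|_1/2)\in E^{n+1}$. Partition $\mathcal Z_c$ into classes on which each of $t$, $\ln x_{n+1}$, and $Lz$ varies by at most $B^{-15}$. The first two quantities lie in intervals of length at most 1. The third lies in a ball of radius $B$ in a normed space of dimension $k$. By the usual volume bound, $B^{30}(1+4B^{16})^k$ classes suffice.

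Fix a class and a point $\bar p$ in it. Let $P'$ and $N'$ be $2\bar tP$ and $2\bar tN$, each bordered by a zero row and column, and put $\Phi(x)=\ln x+(P'+N')x$. For $p$ in the class, the first $n$ components of $\Phi(x)-\Phi(\bar x)$ are

$$H(p)-H(\bar p)-(t-\bar t)w-\bar tL(z-\bar z),$$

and the last is $\ln x_{n+1}-\ln\bar x_{n+1}$. Thus $\|\Phi(x)-\Phi(\bar x)\|\le(B+3)B^{-15}\le B^{-13}$.

Apply Lemma 4.1 with the vector $\Phi(\bar x)$, $\nu'=2\nu$, $\delta=B^{-11}$, and $K=B^{26}$. A maximal subset of the class whose vectors $x$ are pairwise more than $\delta$ apart has at most $30(21B^{26})^{4\nu^2}$ points. Every $p$ in the class has a point $p'$ in this subset with $\|z-z'\|_1\le2\delta$. Then

$$y-y'=H(p)-H(p')-(t-t')w-t'M(z-z')$$

has norm at most $(B+2)B^{-15}+2B^{-10}\le B^{-9}/2$, and $|t-t'|\le B^{-15}$. Multiplying the two counts gives the result. □

## 5. Reduction to few variables

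Proposition 4.2 does not bound arc length, since a curve may oscillate inside one ball. We show next that within a ball the system is equivalent to $O(d)$ analytic equations. The method is a Lyapunov–Schmidt reduction with radii independent of $n$.

Call $f$ *admissible* if it is a holomorphic map from the polydisc $\{x\in\mathbb C^{r+1}:\|x\|<4\}$ to $\mathbb C^r$, is real at real points, and satisfies $\|f\|\le1$. Let $\mathcal I=[-1,1]^{r+1}$.

**LEMMA 5.1.** *For each $p_0\in\Omega$ there are an integer $r$ with $1\le r\le4d$ and an $n\times r$ matrix $X$ such that*

$$\|X\theta\|_2\le3B\sqrt{\omega/n}\,\|\theta\|\quad\text{for all }\theta,\qquad\|MX\|\le3B^2,$$

*and the following holds. For every $b'\in E^n$ with $\|b'-H(p_0)\|\le B^{-7}$, there are an admissible $f$ and a 1-Lipschitz map $\psi:\mathcal I\to E^{n+1}$ with these properties.*

(a) *If $\|\theta\|\le B^{-9}/2$, $\|p-p_0\|\le B^{-9}/2$, and $H(p)=b'+MX\theta$, then $p=\psi(x)$ for some $x\in\mathcal I$ with $f(x)=\theta$.*

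(b) $\kappa(\psi(x))\le6B+1/s_r(Df(x))$ *for all $x\in\mathcal I$.*

*Proof.* Write $p_0=(t_0,y_0)$ and $Z=\operatorname{diag}(\exp y_0)$. Since $Z$ has trace at most 1,

$$\|Z^{1/2}v\|_2\le\|v\|,\qquad\|MZ^{1/2}v\|\le B\|v\|_2 . \tag{5.1}$$

*Step 1: a correction of low rank.* The Frobenius norm of $Z^{1/2}NZ^{1/2}$ is at most $\nu$, so at most $4\nu^2$ of its singular values exceed $1/2$. Intersect the span of its other right singular vectors with the kernel of $LZ^{1/2}$. If the result is all of $E^n$, replace it by a hyperplane. This gives a subspace $\mathcal V$ of codimension $r$, with $1\le r\le4d$, such that

$$v^\top(I+t_0Z^{1/2}MZ^{1/2})v\ge\tfrac12\|v\|_2^2\qquad(v\in\mathcal V). \tag{5.2}$$

Let the columns of $F$ be an orthonormal basis of $\mathcal V^\perp$, and let $\Pi=I-FF^\top$. Put

$$X=Z^{1/2}F,\qquad U=MX,\qquad V=t_0X^\top .$$

Since $\sqrt r\le3B$, the stated bounds for $X$ and $U$ hold, and (5.1) gives $\|V\|\le1$. Define

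$$\tilde H(t,y)=H(t,y)-UV(y-y_0),\qquad J=D_y\tilde H(p_0)=I+t_0MZ^{1/2}\Pi Z^{1/2}.$$

Suppose $Jv=h$, and let $v'=\Pi Z^{1/2}v$, so that $v+t_0MZ^{1/2}v'=h$. Multiplying by $v'^\top Z^{1/2}$ and using (5.1) and (5.2) gives $\|v'\|_2\le2\|h\|$. Hence $\|v\|\le(1+2B)\|h\|$. So $J$ is invertible and $\|J^{-1}\|\le3B$.

*Step 2: inverting $\tilde H$.* Let $t$ and $u$ be complex, with $|t-t_0|<B^{-6}$ and $\|u-H(p_0)\|<B^{-6}$. Consider the map

$$y\mapsto y-J^{-1}(\tilde H(t,y)-u)$$

on the complex ball $\|y-y_0\|\le B^{-3}$. By (3.3) its Lipschitz constant is at most $3B\cdot12B\cdot B^{-3}\le1/2$. It moves $y_0$ by at most $3B(B+1)B^{-6}\le B^{-3}/2$. It therefore has a unique fixed point $Y(t,u)$ in the ball. The function $Y$ is holomorphic, is real at real points, and satisfies

$$\|D_uY\|\le6B,\qquad\|\partial_tY\|\le18B^2,\qquad H(t,Y(t,u))=u+UV(Y(t,u)-y_0). \tag{5.3}$$

*Step 3: the reduced equations.* For $\|x\|<4$ put $(t,\xi)=(t_0,0)+B^{-9}x$. Then $\|b'+U\xi-H(p_0)\|\le13B^{-7}<B^{-6}$, so we may define

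$$\psi(x)=\big(t,\ Y(t,b'+U\xi)\big),\qquad f(x)=\xi+V\big(Y(t,b'+U\xi)-y_0\big).$$

The map $f$ is admissible, and $\|D\psi\|\le B^{-9}(18B^2+18B^3)\le B^{-5}$.

For (a), let $p=(t,y)$ and take $\xi=\theta-V(y-y_0)$. The corresponding $x$ lies in $\mathcal I$, and $\tilde H(p)=b'+U\xi$. Uniqueness of the fixed point gives $p=\psi(x)$, and then $f(x)=\theta$.

For (b), assume $s_r>0$ and let $\|v\|\le1$. Choose $\dot x$ with $Df\,\dot x=-V(D_uY)v$ and $\|\dot x\|_2\le6B\sqrt r/s_r\le18B^2/s_r$. Put $\dot p=D\psi\,\dot x+(0,(D_uY)v)$. Differentiating the identity in (5.3) gives

$$DH\,\dot p=U\,Df\,\dot x+v+UV(D_uY)v=v .$$

Moreover $\|\dot p\|\le1/s_r+6B$. □

The level curves of an admissible map are controlled by polynomial approximation and Bézout's theorem, in the manner of Yomdin [29]. The averaging scale $\tau$ below enters the length bound only through its logarithm.

**LEMMA 5.2.** *Let $f$ be admissible, let $0<\tau\le1/2$, and let $\Delta=\lceil r\log_2(2r/\tau)\rceil$. If $\theta$ is uniform on $[-\tau,\tau]^r$, then*

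$$\mathbf E\int_{f^{-1}(\theta)\cap\mathcal I}ds\le8r^3(2\Delta)^r,\qquad \mathbf E\int_{f^{-1}(\theta)\cap\mathcal I}\frac{ds}{s_r(Df)}\le\frac{8r^3(2\Delta)^r}{\tau}.$$

*Proof.* Let $1\le j\le r$. Select $j$ components of $f$ and $j$ variables, fix the other variables in $[-1,1]$, and call the resulting map $h$. We claim that

$$\int_{[-1,1]^j\cap\{\|h\|\le\tau\}}|\det Dh|\le2(2\Delta)^j(2\tau)^j. \tag{5.4}$$

Let $\tilde h$ be the Taylor polynomial of $h$ of total degree $\Delta$, and put $\eta=2^{-\Delta}\le(\tau/2j)^j$. On the polydisc of radius 2, the homogeneous term of $h$ of degree $i$ is bounded by $2^{-i}$, so $\|h-\tilde h\|\le\eta$ there. By Cauchy's estimates, the entries of $Dh$ and $D\tilde h$ on $[-1,1]^j$ are bounded by 1 and differ by at most $\eta$. The two determinants thus differ by at most $j\,j!\,\eta\le\tau^j$.

Also $\|h\|\le\tau$ implies $\|\tilde h\|\le2\tau$. By Bézout's theorem, $\tilde h$ takes each value at no more than $\Delta^j$ points where its Jacobian matrix is nonsingular. The area formula now bounds the left side of (5.4) by $\Delta^j(4\tau)^j+(2\tau)^j$, which proves the claim.

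By (2.1), the two expectations equal $(2\tau)^{-r}$ times the integral of $s_1\cdots s_j$ over $\mathcal I\cap\{\|f\|\le\tau\}$, with $j=r$ and $j=r-1$ respectively. The product $s_1\cdots s_j$ is at most the sum of the absolute values of the $j\times j$ minors of $Df$. By (5.4), each minor contributes at most $2^{r+1-j}\cdot2(2\Delta)^j(2\tau)^j$. This bound also holds for the empty minor when $j=0$. There are $r+1$ minors for $j=r$ and at most $r^3$ for $j=r-1$. □

## 6. Arc length

We now average over the starting point. Integral geometry was used to study homotopy paths in [20], and the integral of a condition number along the path as a measure of cost is taken from [24].

**THEOREM 6.1.** *Let $M\ne0$, $q$, and $b^0$ be arbitrary. Let $T,R>0$, $1\le\omega\le n$, and $0<\sigma\le1$, and draw $b$ according to (3.1). Put $Q=2\sigma^{-1}\sqrt{\omega\ln4n}$. Then for every splitting of $M$, with $B$ and $d$ as in (3.2),*

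$$\mathbf E\int_{H^{-1}(b)\cap\Omega}ds\le(B\ln Q)^{Cd},\qquad \mathbf E\int_{H^{-1}(b)\cap\Omega}\kappa\,ds\le Q\,(B\ln Q)^{Cd}.$$

*Proof.* Normalize as in §4, and note that $\ln Q>1$. Let $\phi(b)$ denote either of the two integrals.

*Step 1: reduction to a small perturbation.* Let $\chi=B^{-15}/2$ and $\chi'=\sqrt{1-\chi^2}$. For independent standard Gaussian vectors $g_1,g_2\in E^{2n}$, put

$$g=\chi'g_1+\chi g_2,\qquad g_3=\chi'g_2-\chi g_1 .$$

Then $g$ and $g_3$ are independent standard Gaussian vectors, and $g_2=\chi g+\chi'g_3$. The events $\|Sg\|\le1$ and $\|Sg_3\|\le1$ each have probability at least $1/2$, and together they imply $\|Sg_2\|\le2$. The expectation in the theorem is therefore at most

$$4\,\mathbf E\big[\phi(b)\,\mathbf 1\{\|b-c\|\le B^{-15}\}\big],\qquad\text{where now}\quad c=b^0+\sigma\chi'Sg_1,\quad b=c+\sigma\chi Sg_2 .$$

It suffices to bound this for each fixed $g_1$.

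When $\|b-c\|\le B^{-15}$, the set $H^{-1}(b)\cap\Omega$ lies in $\mathcal Z_c$. Take one of the $B^{Cd}$ balls of Proposition 4.2, with center $p_0$. Let $\phi_0(b)$ be the part of the integral within this ball, multiplied by $\mathbf 1\{\|b-c\|\le B^{-15}\}$.

*Step 2: a uniform shift in the critical directions.* Take $r$ and $X$ from Lemma 5.1. Let $\tau=B^{-18}/Q$, and let $\theta$ be uniform on $[-\tau,\tau]^r$ and independent of $g_2$. Define

$$v=\Big(0,\ \frac{\ell\,|M|\sqrt n}{\sigma\chi}\,X\theta\Big)\in E^{2n}.$$

Then $\sigma\chi Sv=MX\theta$, $\mathbf Ev=0$, and $\|v\|_2\le6B^{17}Q\tau\le1$. At any point $x$, the density of $g_2+v$ is the standard Gaussian density multiplied by

$$\mathbf E\exp(x^\top v-\|v\|_2^2/2)\ge\exp(-1/2),$$

where the inequality is Jensen's. Consequently, with $b'=c+\sigma\chi Sg_2$,

$$\mathbf E\,\phi_0(b')\le2\,\mathbf E\,\phi_0(b'+MX\theta).$$

*Step 3: averaging over the shift.* Fix $b'$. The quantity $\phi_0(b'+MX\theta)$ vanishes for all $\theta$ unless

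$$\|b'-H(p_0)\|\le3B^2\tau+2B^{-15}\le B^{-7}.$$

In that case Lemmas 5.1 and 5.2 apply. They bound its mean over $\theta$ by $8r^3(2\Delta)^r$ for the arc length, and by $(6B+1/\tau)\,8r^3(2\Delta)^r$ for the integral of $\kappa$.

Finally, $r\le4d\le4(1+B^2)$, $\Delta\le B^C\ln Q$, and $1/\tau=B^{18}Q$. Summing over the balls completes the proof. □

Note that Theorem 6.1 counts all of the zero set in $\Omega$, including loops. Strict semimonotonicity is needed only to keep $\gamma$ inside $\Omega$.

## 7. Curve tracking

The tracker is a locally parameterized continuation method in the sense of [21], with the predictor and corrector merged into one Newton step. It uses exact real arithmetic and exact evaluation of $\exp$. Start at $p=(0,b)$ and repeat the following until the $t$-component of $p$ is at least $1/2$.

*Step 1.* Find $u$ with $DH(p)u=0$ and $\|u\|=1$. At the first point, give $u$ a positive $t$-component. Afterwards choose the sign of $u$ so that $\det\binom{DH(p)}{u^\top}$ keeps its initial sign.

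*Step 2.* Choose $j$ with $|u_j|=1$. With $e_j$ the $j$th unit vector, set

$$A=\begin{pmatrix}DH(p)\\ u_je_j^\top\end{pmatrix},\qquad h=\frac1{600B_0\|A^{-1}\|}.$$

*Step 3.* Replace $p$ by $p^+=p+A^{-1}\binom{b-H(p)}{h}$.

One pass through these instructions is counted as one step. It costs $O(n^3)$ operations.

**LEMMA 7.1.** *Under the hypotheses of Theorem 3.2, suppose that every point of $\gamma$ with $t\le1$ lies in $\Omega$. Then the tracker is well defined and stops after at most $4800B_0\int_{\gamma\cap\Omega}\kappa\,ds$ steps. Each iterate $p$ is within $h/4$ of a point $p^*\in\gamma$, and each step moves $p^*$ forward along an arc of length less than 1.*

*Proof.* Let $\beta=\|A^{-1}\|$. If $DH(p)\tilde v=v$, then $A^{-1}\binom v\eta=\tilde v+(\eta-u_j\tilde v_j)u$. Hence at every point of full rank

$$\kappa(p)\le\beta\le3\kappa(p). \tag{7.1}$$

Assume inductively that $DH(p)$ has full rank and $\|p-p^*\|\le h/4$. This holds at the start with $p^*=p$. Define $G(x)=(H(x)-b,\ u_j(x_j-p_j))$, so that $DG(p)=A$. By (3.3), on the ball $\mathcal B$ of radius $2h$ about $p$,

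$$\|DG(x)-A\|\le24B_0h=\frac1{25\beta}. \tag{7.2}$$

Thus $DG$ is invertible on $\mathcal B$, and $\kappa(x)\le2\beta$ there. Then (7.2) gives $\|DH(x)-DH(p)\|\le1/(2\kappa(x))$. Summing a geometric series of corrections shows that $\kappa(p)\le2\kappa(x)$. Together with (7.1), this gives

$$\beta/6\le\kappa(x)\le2\beta\qquad(x\in\mathcal B). \tag{7.3}$$

We have $G(p^*)=(0,\eta^*)$ with $|\eta^*|\le h/4$. For $|\eta|\le h$, the map

$$\Psi_\eta(x)=x-A^{-1}\big(G(x)-(0,\eta)\big)$$

has Lipschitz constant at most $1/25$ on $\mathcal B$ and sends $p^*$ to $p^*+(\eta-\eta^*)u$. It therefore maps $\mathcal B$ into its interior. Its fixed points $x(\eta)$ form a smooth arc of $H^{-1}(b)$ with $x(\eta^*)=p^*$ and $1\le\|x'(\eta)\|\le2$.

Since $DG(x)x'=(0,1)$, we have $\det\binom{DH(x)}{x'^\top}=\|x'\|_2^2\det DG(x)$. Likewise $\det\binom{DH(p)}{u^\top}=\|u\|_2^2\det A$. These have the same sign, so increasing $\eta$ is the forward direction on $\gamma$.

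Take $x(h)$ as the new $p^*$. The new iterate is $p^+=\Psi_h(p)\in\mathcal B$, and Taylor's theorem gives

$$\|p^+-x(h)\|\le\beta\cdot6B_0(2h)^2=h/25 .$$

By (7.1) and (7.3), the next step size is at least $h/6$. The induction hypothesis is therefore preserved.

The arc from $x(\eta^*)$ to $x(h)$ lies in $\gamma\cap\Omega$ and has length between $3h/4$ and $5h/2$. By (7.3) it contributes at least $\beta h/8=1/(4800B_0)$ to $\int\kappa\,ds$. The arcs of different steps do not overlap. □

**THEOREM 7.2.** *Let $M$ be strictly semimonotone, let $q\in E^n$, and let $\alpha,T>0$ and $0<\sigma\le1$. Let $R$ be a bound for $\|z\|_1$ as in Lemma 3.1, valid for all $0<a\le(3\alpha/n)e$. Draw $b$ according to (3.1) with $b^0=\ln(\alpha/n)\,e$.*

*With probability one the tracker stops at a point that has $t\ge1/2$ and $\|z\|_1\le2R$ and satisfies the inequalities of Lemma 3.3. Moreover:*

(a) *The expected length of the part of $\gamma$ with $t\le1$ is at most $\big(B_0\ln(\sigma^{-1}\ln8n)\big)^{CB_0^2}$.*

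(b) *The expected number of steps is at most $\sigma^{-2}B_0^{CB_0^2}\ln n$.*

(c) *For every splitting of $M$, the expected number of steps is at most $\sigma^{-2}B^{Cd}\,n\ln n$.*

*Proof.* The zeros at $\lambda=0$ show that $R\ge3\alpha$. On $\gamma$, for $t\le1$,

$$z_i=a_i\exp(-tTw_i)\le(R/n)\exp B_0 .$$

So Lemma 7.1 applies with $\omega=\min\{n,\exp B_0\}$. The last iterate is within $h/4$ of $\gamma\cap\Omega$. Hence $\|z\|_1\le2R$, and $\|H(p)-b\|\le1$ by (3.3). Since $\|b-b^0\|\le1$, Lemma 3.3 applies.

Part (a) is Theorem 6.1 for the trivial splitting, because $\ln Q\le B_0+\ln(\sigma^{-1}\ln8n)$.

For the step counts we may assume $d\le1+B^2$, since otherwise the trivial splitting gives a better bound. For $j=\lceil Cd\rceil$ we have $(\ln Q)^j\le j!\,Q$ and $j!\le B^{O(d)}$. Lemma 7.1 and Theorem 6.1 therefore bound the expected number of steps by $B^{Cd}Q^2$, and hence by $\sigma^{-2}B^{Cd}\omega\ln n$. Using $\omega\le n$ gives (c). Using $\omega\le\exp B_0$ with the trivial splitting gives (b). □

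## 8. Copositive problems and bimatrix games

For $\mu$-copositive matrices the radius $R$ is explicit.

**THEOREM 8.1.** *Let $M$ be $\mu$-copositive, with $|M|\le1$ and $\|q\|\le1$, and let $0<\epsilon\le1/2$. Run the tracker with $\alpha=1/3$, $R=1/\mu$, and $\sigma=T^{-2}$.*

(a) *If $T=2\epsilon^{-1}\ln(49/\mu)$, the output satisfies*

$$z>0,\qquad \|w_-\|_1/n\le\epsilon,\qquad z^\top w_+\le\epsilon .$$

*The expected number of steps is at most $(T/\mu)^{C(T/\mu)^2}\ln n$. For fixed $\epsilon$ and $\mu$ this is $O(\ln n)$.*

(b) *If $T=2\epsilon^{-1}\ln(49n/\mu)$, the output satisfies*

$$z>0,\qquad w\ge-\epsilon e,\qquad z^\top w_+\le\epsilon .$$

*The expected number of steps is at most $(T/\mu)^{C(T/\mu)^2}$. For fixed $\epsilon$ and $\mu$ this is $n^{O(\ln n\ln\ln n)}$.*

(c) *If $M-L$ is positive semidefinite for some $L$ of rank $k$, the expected number of steps in (b) is also at most $n\,\big(T(1+|L|)/\mu\big)^{C(k+1)}$. If $M+M^\top$ has rank $k$, this holds with $|L|\le1$.*

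*Proof.* We have $\mu\le1$ and $\|a\|_1\le1$, so Lemma 3.1 justifies the choice of $R$. The residual bounds follow from Lemma 3.3 with $t\ge1/2$ and $\|z\|_1\le2/\mu$. The step counts follow from Theorem 7.2, since $B_0\le3T/\mu$ and, in (b) and (c), $\ln n\le T$. In (c) take $N=0$, and for the last statement take $L=(M+M^\top)/2$. □

A pair of mixed strategies in a bimatrix game is an *$\epsilon$-equilibrium* if neither player can gain more than $\epsilon$ by deviating.

**COROLLARY 8.2.** *Let $A$ and $A'$ be $m\times m$ payoff matrices with entries in $[0,1]$, where $m\ge2$. Let $0<\epsilon\le1/2$ and $K=\epsilon^{-1}\ln2m$. The tracker, applied to an LCP of order $m^2$, finds an $\epsilon$-equilibrium in an expected number of steps at most*

$$\min\big\{K^{CK^2},\ m^2K^{C(k+1)}\big\},\qquad k=\operatorname{rank}(A+A').$$

*Proof.* Index the coordinates by pairs $(i,j)$, and set

$$q=-e,\qquad M_{(i,j),(i',j')}=(3-A_{ij'}-A'_{i'j})/3 .$$

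The entries of $M$ lie in $[1/3,1]$, so $M$ is $\frac13$-copositive. The entries of $M+M^\top$ are $\big(6-(A+A')_{ij'}-(A+A')_{i'j}\big)/3$, so its rank is at most $2k+1$. Apply Theorem 8.1(b) and (c) with accuracy $\epsilon'=\epsilon/18$.

Let $s=\|z\|_1$. Since $w\ge-\epsilon'e$, we have $s\ge1/2$. Let $x$ and $x'$ be the two marginals of $\pi=z/s$. Then

$$3(M\pi)_{(i,j)}=3-(Ax')_i-(x^\top A')_j .$$

The two players' largest gains from deviating are nonnegative, and their sum is

$$3\big(\pi^\top M\pi-\min_l(M\pi)_l\big)=\frac3s\big(\pi^\top w-\min_l w_l\big)\le\frac3s\Big(\frac{\epsilon'}s+\epsilon'\Big)\le\epsilon .\qquad\square$$

The enumeration of Lipton, Markakis, and Mehta [16] takes time $\exp(O(K^2))$. Following one curve thus matches it up to a factor $\ln K$ in the exponent. Rubinstein [22] proved that, for some constant $\epsilon$, finding an $\epsilon$-equilibrium requires time $m^{\log^{1-o(1)}m}$ if the exponential time hypothesis for PPAD holds. For the present homotopy, the next section gives a lower bound that needs no such hypothesis.

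## 9. A long zero curve

The example is a chain of $m$ folding maps, each of which doubles the number of oscillations. Linking the stages directly would need $T$ of order $m$. We instead send all the signals through one shared group of coordinates, labeled by sign vectors, so that $T$ of order $\sqrt m$ is enough. In this section the constants implied by $O(\cdot)$ are absolute.

**LEMMA 9.1.** *Let $T$ be sufficiently large, and let $m$ and $n_1$ be integers with $1\le m\le T^2/16$ and $n_1\ge\frac12\exp T$. Put $\Pi(h)=\prod_j\cosh h_j$. There are $g^1,\dots,g^{n_1}\in\{-1,1\}^m$ such that, for all $h\in E^m$ with $\|h\|\le m^{-1/2}$ and all $j$,*

$$\Big|\frac1{n_1}\sum_l\exp(h^\top g^l)-\Pi(h)\Big|\le T^{-2},\qquad\Big|\frac1{n_1}\sum_lg_j^l\exp(h^\top g^l)-\Pi(h)\tanh h_j\Big|\le T^{-2}.$$

*Proof.* Choose the vectors independently and uniformly. The summands have the indicated means and are bounded by $\exp\sqrt m\le\exp(T/4)$. By Hoeffding's inequality, a given error at a given $h$ exceeds $T^{-2}/2$ with probability at most $2\exp(-T^{-4}\exp(T/2)/16)$. Each error is Lipschitz in $h$ with constant $2m\exp(T/4)$, so it is enough to control the errors on a grid of $\exp(O(T^3))$ points. A union bound does so for large $T$. □

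**THEOREM 9.2.** *There are absolute constants $c>0$ and $T_0$ with the following property. Whenever $\min\{T,\ln n\}\ge T_0$, there is an $n\times n$ matrix $M$ with entries in $[1/3,1]$ such that, for $q=-e$ and every regular value $b$ with $\|b+\ln(3n)\,e\|\le T^{-2}$, the curve $\gamma$ has length at least*

$$\exp\big(c\min\{T,\ln n\}^2\big)$$

*before it first reaches $t=1/3$. The tracker, run with $R=3$, takes at least this many steps.*

*Proof.* We shall bound the variation of $y$. Decreasing $T$ shortens the arc in question and weakens the hypothesis on $b$, so assume $T\le\ln n$.

*Step 1: the matrix.* Let $m=\lfloor10^{-24}T^2\rfloor$ and $n_0=\lfloor n/(6m)\rfloor$. Reserve disjoint blocks $I_{ji}$ of $n_0$ indices each, for $1\le j\le m$ and $i=0,1,2$. The other $n_1\ge n/2$ indices form a set $I_*$, and we label them with the sign vectors of Lemma 9.1. For large $T$, the number $\theta=mn_0/n$ lies in $[1/7,1/6]$.

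Let $\pi(u)=(1-2u)^2/12=\pi_0+\pi_1u+\pi_2u^2$, so that $|\pi_i|\le1/3$. Define linear forms in $z$ by

$$x_j=m\sum_{i=0}^2\pi_i\sum_{l\in I_{ji}}z_l,\qquad f_1=\frac{12}T\,e^\top z,\qquad f_{j+1}=\frac16\sum_{l\in I_*}g_j^lz_l\quad(1\le j<m).$$

Define a matrix $W$ by

$$(Wz)_l=i\,f_j\quad(l\in I_{ji}),\qquad(Wz)_l=-\frac1{T\sqrt m}\sum_jg_j^lx_j\quad(l\in I_*).$$

For large $T$ we have $|W|\le1/3$. Put $M=\frac23ee^\top+W$.

*Step 2: the equations on $\gamma$.* Lemma 3.1 gives $\|z\|_1\le3$ on $\gamma$. If $\|z\|_1\le1$, then $w\le0$ and $z\ge a$. Hence

$$1/4\le\|z\|_1\le3 .$$

Introduce the quantities

$$s_j=tTf_j,\qquad u_j=\exp(-s_j),\qquad h_j=\frac{tx_j}{\sqrt m},\qquad\zeta=\tfrac13\exp\big(tT(1-\tfrac23e^\top z)\big).$$

The equation $H=b$ says that, for constants $\delta_l$ with $|\delta_l|\le T^{-2}$,

$$z_l=\frac\zeta n\exp(\delta_l)\,u_j^{\,i}\quad(l\in I_{ji}),\qquad z_l=\frac\zeta n\exp(\delta_l+h^\top g^l)\quad(l\in I_*). \tag{9.1}$$

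Summing over the blocks $I_{j0}$ shows that $\zeta\theta\le4$.

Consider a point of $\gamma$ at which $t\le1/3$ and

$$s_j\ge-1/2\quad\text{for all } j. \tag{9.2}$$

There $0\le\pi(u_j)\le0.45$, and (9.1) gives $x_j=\zeta\theta\pi(u_j)+O(T^{-2})$. Thus $\|h\|\le m^{-1/2}$ and $1\le\Pi(h)\le\exp(1/2)$. By (9.1) and Lemma 9.1, $\|z\|_1\le3\zeta$, so $\zeta\ge1/12$. The same two facts give

$$s_{j+1}=\frac{tT\zeta n_1\Pi(h)}{6n}\,\tanh\Big(\frac{t\zeta\theta\,\pi(u_j)}{\sqrt m}\Big)+O(1/T). \tag{9.3}$$

The main term is nonnegative, and $s_1=12t\|z\|_1\ge0$. For large $T$, (9.2) therefore implies that $s_j\ge-1/4$ for all $j$. Since all $s_j$ vanish at $t=0$, continuity shows that (9.2) and (9.3) hold along $\gamma$ until it first reaches $t=1/3$.

*Step 3: doubling.* At $t=1/3$ we have $s_1\ge1$. So before that point there is an arc on which $s_1$ runs from $1/3$ to 1 while staying in $[1/3,1]$. On this arc $t\ge1/108$. Since $\tanh v\ge v/2$ on $[0,1]$, the main term of (9.3) is there at least

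$$10^{-9}\,\frac T{\sqrt m}\,\pi(u_j)\ge1000\,\pi(u_j).$$

Now $\pi(\exp(-s))$ exceeds $1/200$ at $s=1/3$ and at $s=1$, and it vanishes at $s=\ln2$. For large $T$ it follows that, on the arc,

$$s_j\in\{1/3,\,1\}\ \Longrightarrow\ s_{j+1}>1,\qquad\qquad s_j=\ln2\ \Longrightarrow\ s_{j+1}<1/3 .$$

Call a subarc a *$j$-crossing* if $s_j$ equals $1/3$ at one end and 1 at the other. By the intermediate value theorem, each $j$-crossing contains two nonoverlapping $(j+1)$-crossings. So there are $2^{m-1}$ nonoverlapping $m$-crossings.

For $l\in I_{m0}$ and $l'\in I_{m1}$, (9.1) shows that $y_l-y_{l'}-s_m$ is constant. Each $m$-crossing therefore has length at least $1/3$, and the total length is at least $2^m/6$. The statement about steps follows from Lemma 7.1. □

In this example $R=3$, so $B_0$ is of order $T$. The exponent in Theorem 7.2(a) and (b) is therefore sharp up to a factor $\ln B_0$. For fixed $\epsilon$ and $\mu=1/3$, the worst-case expected number of steps in Theorem 8.1(b) lies between $n^{\Omega(\ln n)}$ and $n^{O(\ln n\ln\ln n)}$.

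## 10. Conclusion

For the entropic map, the insensitivity to dimension reported in [27] is a theorem, valid for all strictly semimonotone matrices on any fixed range of the homotopy parameter short of $\lambda=1$. The cost is governed by $B_0$, and the dimension contributes at most a logarithmic factor.

Two properties of entropy are responsible. A solution can be recovered from a number of samples that does not depend on $n$, which keeps the zero set small. The scaled Jacobian matrix differs from the identity by a matrix of bounded Frobenius norm, which leaves few directions in which the curve can fold.

The bounds concern approximate solutions and exact real arithmetic. They give no step count for following $\gamma$ all the way to $\lambda=1$, and the constants are far too large to predict running times. For a general strictly semimonotone matrix the radius $R$ can itself be large. Nothing is proved here about the particular maps of [27], and it remains open whether they obey a similar bound. It is also open whether the factor $\ln B_0$ in the exponent can be removed.
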